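# The Profit–Backlog Tradeoff of a Cognitive Virtual Operator under Spatially Smooth Fading and Drifting Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Huang and Li control a cognitive virtual network operator by dividing its cell into $J$ areas, each with its own queue. At total backlog $B$, their bounds give a profit gap of $O(J/B)$. We determine how far the factor $J$ can be reduced when the logarithms of the channel gains have bounded first and second spatial derivatives. A policy that prices traffic by a Green's function potential of the backlog attains $O(\log J/B)$ once $B$ exceeds a constant multiple of $J$. It does not use the distribution of the network state, which may change over time. We prove a matching lower bound for all policies when $J$ is large, $B\ge J\log^2J$, and the spatial distribution of demand drifts slowly. With arbitrary user positions and divisible slots, the optimal worst-case gap over time-varying statistics is $\Theta(\log B/B)$. For stationary statistics it lies between the orders $1/B$ and $\log B/B$. If the log-gains are only $\alpha$-Hölder with $0<\alpha\le1$, it is $\Theta(B^{-\alpha/2})$ in both cases.

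## 1 Introduction

A cognitive mobile virtual network operator acquires spectrum by sensing and leasing, and sells downlink transmissions to secondary users. Li, Huang and Li [1] proposed an on-line policy for such an operator, with a stated profit gap of $O(1/V)$ and queue lengths of $O(V)$ for a control parameter $V$.

Users at different places see different channels. The multi-queue policy M-PMC of [1] therefore tiles the cell with $J$ hexagons and keeps a queue for each. Its bound on the total backlog is $O(JV)$, so a backlog budget $B$ certifies a gap of $O(J/B)$. A finer tiling describes the channels better, but weakens the guarantee in proportion.

The tiling is justified by the similarity of nearby channels. Yet M-PMC makes no use of the similarity between neighboring hexagons. We ask how much this similarity is worth, and whether the $[O(1/V),O(V)]$ tradeoff can hold for the *total* backlog with constants independent of $J$. Our results are the following.

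- *A policy with logarithmic dependence on $J$.* For log-gains with two bounded derivatives, we obtain total backlog $O(V+J)$ and gap $O(\log J/V)$. The policy handles pricing, imperfect sensing, leasing, power allocation and collision constraints.
- *A matching lower bound.* For large $J$ and $B\ge J\log^2J$, every policy loses $\Omega(\log J/B)$ under some slowly drifting demand. Consequently, no statistics-free drift inequality of the kind used in [1] can remove the logarithm, whatever the Lyapunov function.
- *The tradeoff without a prescribed tiling.* With arbitrary positions, divisible slots and time-varying statistics, the optimal worst-case gap for smooth fading is $\Theta(\log B/B)$. For $\alpha$-Hölder log-gains with $\alpha\le1$ it is $\Theta(B^{-\alpha/2})$, and this lower bound holds even for known stationary statistics.

We do not settle whether the logarithm is necessary for smooth fading with stationary statistics.

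Section 2 reviews related work. Sections 3 and 4 give the model and the problem. Section 5 presents the policy, Section 6 the lower bounds, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related Work

The relevant literature falls into three groups.

The first studies cost against delay for a fixed number of queues. The drift-plus-penalty method [2] gives a gap of order $1/B$. Under curvature assumptions the best order is $1/B^2$, up to logarithms, as shown for energy by Berry and Gallager [3] and Neely [4]. Qu and Varma [5] study the corresponding question for controlled arrivals. Our concern is the dependence on the number of queues.

The second studies scheduling with many queues. Neely [6] proved delay bounds independent of the number of users for independent ON/OFF channels, by adding the squared total backlog to the Lyapunov function. He also gave a multi-rate example in which residual packets force a backlog linear in the number of users. Van de Ven, Borst and Ying [7] studied max-weight scheduling over spatial regions. Ross and Bambos [8] weighted the backlog by positive definite matrices with nonpositive off-diagonal entries. Our weight matrix is the *inverse* of such a matrix. Meyn [9] imposed boundary conditions on Lyapunov functions to deal with empty queues. Our maximum principle serves a similar purpose.

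The third studies spatial matching. Kanoria [10] showed that with $m$ supply units and uniform i.i.d. locations, the optimal dynamic matching distance in the plane is $\Theta(m^{-1/2})$; see [11] for the line. Our exponent $\alpha/2$ is the analogue of this rate, and Proposition 1 adapts his nearest-neighbor bound. Smooth fading in the plane is a critical case, in which all length scales contribute equally.

Poisson equations appear in static matching in [12]. Our main lower bound borrows stopped multiscale potentials from Ajtai, Komlós and Tusnády [13], piecewise polynomials with vanishing moments from Alpert [14], and Assouad's method [15]. The new step is to make such a potential move so that the operator can neither track it nor profit from predicting it.

## 3 System Model

We follow [1], with user locations made explicit. Logarithms are natural.

### 3.1 Spectrum and Fading

The coverage region is the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$, and demand may vanish on any part of it. In slot $t$ the operator observes the state $\phi(t)$. It consists of a market state $M(t)$, a leasing price, and a gain function $h_i:\mathbb T\to(0,\infty)$ for each channel $i$. We assume one of the following for all gain functions.

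- **Smooth fading ($\alpha=2$):** $|\nabla\log h_i|\le\Lambda$ and $\|\nabla^2\log h_i\|\le\Lambda$.
- **Rough fading ($0<\alpha\le1$):** $|\log h_i(x)-\log h_i(x')|\le\Lambda|x-x'|^\alpha$.

These conditions exclude fields with exact nulls, such as Rayleigh fields.

The operator selects a sensing technology, channels to sense and channels to lease, all at nonnegative cost. After seeing the sensing results, it assigns powers with $\sum_iP_i\le P_{\max}$ to the leased and sensed-idle channels. Channel $i$ then has rate
$$r_i(x)=\log(1+h_i(x)P_i)$$
at location $x$. We assume $\sum_i\max_xr_i(x)\le r_{\max}$.

Let $I_i(t)$ indicate a successful transmission and $X_i(t)$ a collision with a primary user. Both are observed at the end of the slot. As in [1], primary activity and sensing errors have known laws and are independent over time and of the states $\phi$.

### 3.2 Demand and Queues

The market state lists finitely many locations where requests may occur. At each listed location $x$, the operator either rejects requests or posts a price $q\in[0,q_{\max}]$ per packet. The number of packets requested has known mean $D_x(q,M(t))$. At most $A_{\max}$ packets arrive in total per slot, and they can be served from the next slot on.

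Let $\mathcal G_n=(\frac1n\mathbb Z/\mathbb Z)^2$, with $n\ge2$. We consider two service models.

- **Area model.** Users sit at the $J=n^2$ points of $\mathcal G_n$, and each channel serves one point per slot. This is the service model of [1], since a linear change of coordinates maps hexagon centers to a square grid.
- **Shared model.** Users sit anywhere, and each channel's slot may be divided among users in any proportions.

The backlog $Q(t)$ is a measure on $\mathbb T$ with total mass $|Q(t)|$, and $Q(0)=0$.

## 4 Problem Formulation

An *environment* is a sequence of laws $(\pi_t)$, with the states $\phi(t)\sim\pi_t$ independent. It is *stationary* if $\pi_t$ is constant. The operator is not told the environment. Its profit $R(t)$ is revenue minus sensing and leasing costs. For given $\eta_i\in[0,1]$, it must satisfy the collision constraints
$$\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\mathbb EX_i(\tau)\le\eta_i .$$

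For a law $\pi$, consider randomized one-slot rules that use only $\phi\sim\pi$ and the sensing results. Call a rule *feasible* if $\mathbb EX_i\le\eta_i$ and its mean offered service dominates its mean admitted traffic, as measures on $\mathbb T$. Let $R^*(\pi)$ be the supremum of the expected profit over feasible rules. In the stationary area model this is the benchmark of [1]. Define
$$\mathrm{Gap}=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\big(R^*(\pi_\tau)-\mathbb ER(\tau)\big).$$

A policy *meets the budget $B$* if $\frac1t\sum_{\tau<t}\mathbb E|Q(\tau)|\le B$ for all $t$. By Little's law, this limits the average delay at a given throughput. We seek the smallest gap that can be guaranteed at budget $B$.

## 5 Green's Function Profit Maximization Control

### 5.1 The Lyapunov Function

M-PMC values a packet in area $j$ at $Q_j/V$. Each area must therefore store order $V$ packets to sustain a value of order one. We instead let every packet raise the value throughout the cell.

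For a function $u$ on $\mathcal G_n$, let $\bar u$ be its average. With coordinate vectors $\mathbf e_1,\mathbf e_2$, put
$$L_\ell u(x)=\sum_{d=1}^2\big(2u(x)-u(x+\ell\mathbf e_d)-u(x-\ell\mathbf e_d)\big).$$
For smooth fading, set
$$\mathcal L=n^2L_{1/n},\qquad g=2+\log n.$$
For rough fading, take $n=2^m$ and set
$$\mathcal L=\sum_{k=1}^mw_kL_{2^{-k}},\qquad w_k=\tfrac14\,2^{k\alpha+(k-m)/2},\qquad g=1+16n^{2-\alpha}.$$
With $H=2e^\Lambda(\Lambda+\Lambda^2)$ and $\kappa=1+e^\Lambda+2H$, define
$$\mathcal Au=\kappa u-\bar u+\mathcal Lu,\qquad G=n^2\mathcal A^{-1}.$$

The policy keeps a signed virtual backlog $Y\in\mathbb R^{\mathcal G_n}$ and collision queues $Z_i$, all initially zero. Its Lyapunov function and packet values are
$$L=\tfrac12Y^{\mathsf T}GY+\tfrac12\sum_iZ_i^2,\qquad \nu=GY/V .$$

An empty area can now have a positive value, so the scheduler might select it and waste the channel. Part (b) of the next lemma rules this out.

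**Lemma 1.**

(a) *$G$ is symmetric and positive definite. Its entries lie in $[\kappa^{-2},g]$, and its row sums are at most $n^2$.*

(b) *(Maximum principle.) Let $Y$ be any vector, $\nu=GY/V$ and $P_i>0$. If $j$ maximizes $\nu_jr_i(j)$ over $\mathcal G_n$ and the maximum is positive, then $Y_j>0$.*

### 5.2 The G-PMC Policy

The parameters are $V>0$, $n$ and a number $N$ of mini-slots. Attach each location $x$ to a nearest grid point $[x]$. In the area model, take $N=1$ and $\beta=1$. In the shared model, take $\beta=\exp(-\Lambda n^{-\min(\alpha,1)})$. Each slot has four steps.

1. **Revenue maximization.** At each listed location $x$, maximize $(q-\nu_{[x]})D_x(q,M(t))$. Reject if the maximum is not positive.
2. **Cost minimization.** Choose the technology, the channels and, after sensing, the powers to minimize the expectation of
$$\text{sensing and leasing costs}+\frac1V\sum_iZ_iX_i-\beta\sum_iI_i\max_j\nu_j^+r_i(j).$$
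3. **Channel assignment.** Start from $Y'=Y$, and go through the $N$ mini-slots of each powered channel $i$ in turn. Compute $\nu'=GY'/V$. If $\max_j\nu'_jr_i(j)>0$, schedule $\beta r_i(j)/N$ packets for the users attached to a maximizer $j$, and subtract this amount from $Y'_j$. Otherwise leave the mini-slot idle.
4. **Update.** Let $a_j$ be the traffic admitted at $j$, and $s_j$ the amount scheduled for $j$ on channels with $I_i=1$. Set $Y\leftarrow Y-s+a$ and $Z_i\leftarrow(Z_i-\eta_i)^++X_i$.

Steps 1 and 2 are the per-slot problems of [1] with different weights. We assume that their optima are attained and found exactly, and we make no claim about their computational cost.

### 5.3 Performance of the G-PMC Policy

**Theorem 1.** *Under smooth or rough fading, and in every environment, G-PMC satisfies the collision constraints and has the following properties.*

(a) *On every sample path and for all $t$,*
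$$|Q(t)|\le\kappa^2\big(Vq_{\max}+n^2r_{\max}/N\big)+A_{\max}.$$

(b) *With $n_s$ sensing channels and $C_0=\frac12(A_{\max}+r_{\max})^2+r_{\max}^2+n_s$,*
$$\mathrm{Gap}\le C_0\,g/V+(1-\beta^2)q_{\max}A_{\max}.$$

Lemma 1 and Theorem 1 are proved in Appendix A.

**Corollary 1.** *There is a constant $C$, depending only on $\Lambda,q_{\max},A_{\max},r_{\max},n_s$, such that G-PMC can keep $|Q(t)|\le B$ with the following gaps in every environment.*

| Service model | Fading | Budget | Gap at most |
|---|---|---|---|
| Area | smooth | $B\ge CJ$ | $C\log J/B$ |
| Shared | smooth | $B\ge C$ | $C\log B/B$ |
| Shared | rough | $B\ge C$ | $CB^{-\alpha/2}$ |

*Proof.* Take $V$ to be a small constant multiple of $B$. In the second row use $n=\lceil V\rceil$ and $N=n^2$. In the third use $N=1$ and a power of two $n\in[\sqrt V,2\sqrt V)$. ∎

## 6 Limits on All Policies

### 6.1 Drifting Demand

Our main result is that the logarithm in Corollary 1 is necessary.

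**Theorem 2.** *There are absolute positive constants $\Lambda_0,n_0,c,C$ with the following property. For $n\ge n_0$, $J=n^2$ and $B\ge J\log^2J$, there is a family of environments, with users on $\mathcal G_n$ and smooth fading with $\Lambda=\Lambda_0$, such that:*

(a) *There is one free channel, the fading is i.i.d. over time, and the demand function is linear. Only the law of the request location varies. It changes at most once every $B$ slots, by at most $CB^{-1/4}$ in total variation.*

(b) *Every policy that meets the budget $B$ throughout the family has, in some environment of the family,*
$$\mathrm{Gap}\ge c\,\frac{\log J}{B}.$$
*The policy may be randomized, use its whole history, and divide slots among users.*

Appendix B gives the proof. It lets the correct packet values move randomly at $\Theta(\log J)$ length scales. Each scale moves just too fast to be estimated from the requests, which costs order $1/B$ per slot.

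The difficulty is that bounded values must revert toward their mean. An operator could exploit this by storing packets where their value is expected to fall. We arrange for the mean reversions of the different scales to largely cancel, at every location and on every sample path.

Theorem 2 matches the first row of Corollary 1. With $n=\lfloor B^{1/4}\rfloor$ it also matches the second row for large $B$. It further limits the proof method of [1], even if that method is intended only for stationary environments.

**Corollary 2.** *Let $J$ and $B$ be as in Theorem 2. Suppose a policy keeps $|Q(t)|\le B$. Suppose also that some finite nonnegative function $L$ of its state satisfies*
$$\mathbb E\big[L(t+1)-L(t)-VR(t)\mid\text{history}\big]\le D_0-VR^*(\pi)$$
*for every history and every law $\pi$ of $\phi(t)$ occurring in the family. Then $D_0/V\ge c\log J/B$.*

*Proof.* Summing over $t$ gives $\mathrm{Gap}\le D_0/V$ throughout the family. ∎

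### 6.2 Stationary Statistics

**Proposition 1.** *In the shared model, for each $\alpha\in(0,1]\cup\{2\}$, there is a stationary environment with linear demand and an absolute constant $\Lambda$ in which every policy meeting a budget $B\ge1$ has $\mathrm{Gap}\ge cB^{-\alpha/2}$. Here $c>0$ is absolute, and the policy may know the environment.*

The proof is in Appendix C. It shows that the third row of Corollary 1 is tight already for stationary statistics.

## 7 Conclusion

Under smooth fading, the factor $J$ in the profit–backlog guarantee of [1] can be reduced to $\log J$. When demand may drift and $B\ge J\log^2J$, no policy can reduce its order further.

For smooth fading and stationary statistics in the shared model, our bounds are $\Omega(1/B)$ and $O(\log B/B)$. By Corollary 2, attaining $O(1/B)$ would need an argument beyond a one-slot drift inequality valid for all laws, for example one that learns the statistics.

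## Appendix A: Proofs of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1(a)

The matrix $\mathcal A$ is symmetric and translation invariant. Index its Fourier modes by integer vectors $\xi$ with $|\xi|_\infty\le n/2$. The eigenvalue is $\kappa-1\ge1$ at $\xi=0$. Elsewhere it is $\kappa+\lambda(\xi)$, where $\lambda(\xi)\ge0$ is the eigenvalue of $\mathcal L$. Hence $G$ is positive definite, its row sums are $n^2/(\kappa-1)$, and
$$|G_{jk}|\le G_{jj}\le1+\sum_{\xi\ne0}1/\lambda(\xi).$$

For smooth fading, $\lambda(\xi)=4n^2\sum_d\sin^2(\pi\xi_d/n)\ge16|\xi|^2$. At most $8k$ modes have $|\xi|_\infty=k$, so $G_{jj}\le2+\log n$.

For rough fading, at most $2\cdot4^k$ modes have $2^{k-2}<|\xi|_\infty\le2^{k-1}$, and each has $\lambda(\xi)\ge2w_k$. So $G_{jj}\le1+\sum_k4^k/w_k\le1+16n^{2-\alpha}$.

Finally, let $u$ be a column of $G$. Then $\mathcal Au\ge0$ and $\bar u=1/(\kappa-1)$. At a minimum of $u$ we have $\mathcal Lu\le0$, so $\kappa\min u\ge\bar u$. Thus $\min u\ge\kappa^{-2}$. ∎

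### A.2 Proof of Lemma 1(b)

Write $r=r_i$. Then $\log r=\sigma(\log h_i+\log P_i)$, where $\sigma(z)=\log\log(1+e^z)$. Put $p=e^z/(1+e^z)$ and $\varrho=\log(1+e^z)\ge p$. We have
$$\sigma'=p/\varrho\in(0,1],\qquad\sigma''=p(1-p)/\varrho-(p/\varrho)^2\in[-1,1].$$
Therefore
$$|\log r(x)-\log r(x')|\le\Lambda|x-x'|^{\min(\alpha,1)}.\tag{1}$$

Let $f=1/r$. By (1), $\max f\le e^\Lambda\min f$. Under smooth fading we also have $\|\nabla^2f\|\le(\Lambda+2\Lambda^2)f$. In both cases, for $|z|\le1/2$,
$$f(x+z)+f(x-z)-2f(x)\le H|z|^\alpha f(x).$$
This gives $\mathcal Lf\ge-2Hf$, using $\sum_kw_k2^{-k\alpha}\le1$ in the rough case. Hence $\mathcal Af\ge(\kappa-e^\Lambda-2H)f=f>0$.

Let $b=\nu_jr(j)>0$ be the maximum. The vector $bf-\nu$ is nonnegative and vanishes at $j$. The off-diagonal entries of $\mathcal A$ are nonpositive, so $(\mathcal A(bf-\nu))_j\le0$. It follows that
$$n^2Y_j/V=(\mathcal A\nu)_j\ge b(\mathcal Af)_j>0.\qquad∎$$

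### A.3 Proof of Theorem 1(a)

By (1), every user location satisfies
$$\beta r_i([x])\le r_i(x)\le\beta^{-1}r_i([x]).\tag{2}$$
The scheduled rates are therefore achievable, and the real backlog attached to $j$ obeys $Q_j(t+1)=(Q_j(t)-s_j)^++a_j$.

Put $\epsilon=r_{\max}/N$. By Lemma 1(b), step 3 decreases only positive coordinates of $Y'$, each time by at most $\epsilon$. By induction over slots, $Y-s\ge Y'\ge-\epsilon$ at the end of step 3. A second induction gives $Q_j\le Y_j+\epsilon$.

Let $U=\sum_j(Y_j+\epsilon)\ge|Q|$. Lemma 1(a) gives $V\nu_j\ge\kappa^{-2}U-n^2\epsilon$ for all $j$. If $U\ge\kappa^2(Vq_{\max}+n^2\epsilon)$, then every $\nu_j\ge q_{\max}$, nothing is admitted, and $U$ does not increase. Otherwise $U$ increases by at most $A_{\max}$. Since $U(0)=n^2\epsilon$, the bound follows. ∎

### A.4 Proof of Theorem 1(b) and the Collision Constraints

Expanding $L$ gives
$$L(t+1)-L(t)\le V\langle\nu,a-s\rangle+\sum_iZ_i(X_i-\eta_i)+\tfrac g2(A_{\max}+r_{\max})^2+n_s.$$
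During step 3 we have $\nu-gr_{\max}/V\le\nu'\le\nu$. Summing over mini-slots,
$$\langle\nu,s\rangle\ge\beta\sum_iI_i\max_j\nu_j^+r_i(j)-gr_{\max}^2/V.$$
Thus $L(t+1)-L(t)-VR(t)\le C_0g+V\Theta$, where
$$\Theta=\langle\nu,a\rangle-R(t)-\beta\sum_iI_i\max_j\nu^+_jr_i(j)+\frac1V\sum_iZ_i(X_i-\eta_i).$$
Steps 1 and 2 minimize the conditional expectation of $\Theta$.

Take any feasible rule for $\pi_t$. Let $a^*\le s^*$ be its mean admissions and mean offered service, aggregated by grid point. Modify it by rejecting all requests with probability $1-\beta^2$. This lowers its profit by at most $(1-\beta^2)q_{\max}A_{\max}$. By (2), under this rule,
$$\mathbb E\Big[\beta\sum_iI_i\max_j\nu_j^+r_i(j)\Big]\ge\beta^2\langle\nu^+,s^*\rangle\ge\langle\nu,\beta^2a^*\rangle .$$
Comparing G-PMC with this rule, and taking the supremum over feasible rules, yields
$$\mathbb E[L(t+1)-L(t)-VR(t)]\le C_0g-VR^*(\pi_t)+V(1-\beta^2)q_{\max}A_{\max}.$$
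Summing over $t$ proves (b).

Since $R^*\ge0$ and $R(t)\le q_{\max}A_{\max}$, the same inequality gives $\mathbb EL(t)=O(t)$. Hence $\sum_{\tau<t}(\mathbb EX_i(\tau)-\eta_i)\le\mathbb EZ_i(t)=O(\sqrt t)$. ∎

## Appendix B: Proof of Theorem 2

Here $c,C$ denote absolute positive constants that may change between lines, and $n\ge n_0$ is large.

### B.1 A Law for Each Potential

There is one free leasing channel, no sensing channel, and $P_{\max}=1$. Fix a smooth function $\Gamma$ on $\mathbb T$ with $\Gamma(z)=|z|^2/2$ for $|z|\le1/4$ and $\Gamma\ge1/32$ elsewhere. In each slot draw $y$ uniformly from $\mathbb T$. The gain is $h=e^{r_y}-1$, where
$$r_y(x)=\tfrac14e^{-\Gamma(x-y)}$$
is the full-power rate. This fading is smooth with an absolute constant $\Lambda_0$.

The market state is independent of $y$ and lists at most one user. That user has an independent valuation, uniform on $[0,4]$, and requests one packet if the valuation exceeds the price. So $D(q)=1-q/4$. For $\nu\in[0,4]$, the function $(q-\nu)D(q)$ has maximum $\Psi(\nu)=(4-\nu)^2/16$. It is attained at $q=(4+\nu)/2$, where $D=(4-\nu)/8$.

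Call $u\in C^1(\mathbb T)$ *admissible* if $|u|$, $|\nabla u|$ and the Lipschitz constant of $\nabla u$ are at most $10^{-3}$. In this appendix put
$$\nu=e^u,\qquad F^u_y(j)=u(j)-\Gamma(j-y),$$
so that $\nu_jr_y(j)=\frac14e^{F_y^u(j)}$. Let $\Omega_j$ be the set of $y$ for which $j$ maximizes $F^u_y$ on $\mathcal G_n$. Define the law $\pi_u$ by placing the user at $j$ with probability
$$p_j(u)=\frac8{4-\nu_j}\int_{\Omega_j}r_y(j)\,dy .$$

We next describe $\Omega_j$. Grid points farther than $1/4$ from $y$ score at least $1/50$ below the maximum, so we may work in the plane with quadratic $\Gamma$. Write $y=j-\nabla u(j)+z/n$. For $e\in\mathbb Z^2$ let
$$\rho_e=n^2\big[u(j+e/n)-u(j)-\nabla u(j)\cdot e/n\big],\qquad|\rho_e|\le|e|^2/2000 .$$
Then
$$n^2\big(F^u_y(j)-F^u_y(j+e/n)\big)=|e|^2/2-\rho_e-z\cdot e.\tag{3}$$

In the coordinate $z$, the set $\Omega_j$ is thus a polygon. It contains $\{|z|_\infty\le0.499\}$, and the four axis constraints confine it to $\{|z|_\infty\le0.501\}$. The constraints with $|e|_\infty\ge2$ are redundant, because then $|e|^2\ge\frac53|e|_1$. Changing one of the other eight numbers $\rho_e$ by $\epsilon$ changes the polygon by a set of area at most $C\epsilon$. We conclude:

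**(P)** *The number $n^2p_j(u)$ lies in $[1/2,3/4]$. It is a $C$-Lipschitz function of the local data $u(j)$, $\nabla u(j)$ and $(\rho_e)_{|e|_\infty=1}$. These data are linear in $u$ and depend only on $u$ within distance $2/n$ of $j$.*

In particular, $\pi_u$ is a probability law, and no user appears with probability at least $1/4$.

### B.2 Profit Accounting

Consider the rule that posts $(4+\nu_j)/2$ at $j$ and serves $j$ when $y\in\Omega_j$. It is feasible by the definition of $p_j$. Evaluating its profit gives
$$R^*(\pi_u)\ge\sum_jp_j\Psi(\nu_j)+\int\max_j\nu_jr_y(j)\,dy.$$

Now take any policy in a slot with law $\pi_u$. Let $a$ be the traffic it admits and $s$ the traffic it actually delivers, so that $Q(t+1)-Q(t)=a-s$. Define its *waste*
$$W(t)=\max_j\nu_jr_y(j)-\langle\nu,s\rangle .$$
Since $\mathbb E[R(t)-\langle\nu,a\rangle]\le\sum_jp_j\Psi(\nu_j)$, we obtain
$$R^*(\pi_u)-\mathbb ER(t)\ge\mathbb EW(t)-\mathbb E\langle\nu,Q(t+1)-Q(t)\rangle.\tag{4}$$

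Let $\omega_j$ be the fraction of the slot given to $j$, with idle time assigned arbitrarily. Put $\mathrm{loss}_u(y,j)=\max_kF^u_y(k)-F_y^u(j)$. As $F$ is bounded,
$$W(t)\ge c\sum_j\omega_j\,\mathrm{loss}_u(y,j).\tag{5}$$

For a function $d$, let $\mathcal E(d)=\sum(d(j)-d(k))^2$, summed over the nearest-neighbor edges of $\mathcal G_n$.

**Lemma 2.** *If $u,u'$ are admissible and $|\nabla(u-u')|\le1/(100n)$ everywhere, then*
$$\int\min_j\big[\mathrm{loss}_u(y,j)+\mathrm{loss}_{u'}(y,j)\big]dy\ge\mathcal E(u-u')/18 .$$

*Proof.* Take a horizontal edge from $j$ to $k=j+\mathbf e_1/n$; vertical edges are treated in the same way. Put $\Delta=(u-u')(j)-(u-u')(k)$, so that $n^2|\Delta|\le0.01$.

In the coordinate of (3), consider the rectangle on which $|z_2|\le1/4$ and $F^u_y(j)-F^u_y(k)$ lies between $\Delta/3$ and $2\Delta/3$. Its area in $y$ is $|\Delta|/6$. On it, $u$ and $u'$ rank $j$ and $k$ in opposite orders, each with margin at least $|\Delta|/3$.

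On the rectangle we also have $|z_1-1/2|\le0.01$. By (3), every other grid point scores at least $0.2/n^2$ below $j$ under $u$. So the integrand is at least $|\Delta|/3$. Moreover, $j$ and $k$ are the two best points under $u$, so the rectangles of different edges are disjoint. Summing over the edges proves the lemma. ∎

### B.3 A Multiscale Potential

Let $N_2$ be the quadratic B-spline with knots $0,1,2,3$. Put
$$\psi_0(z)=N_2(6z)-3N_2(6z-1)+3N_2(6z-2)-N_2(6z-3).$$
This nonzero $C^1$ function is supported on $[0,1]$ and is quadratic on each sixth of that interval. Being a third difference, it is orthogonal to all polynomials of degree at most two. Let $\psi(x)=\psi_0(x_1)\psi_0(x_2)$.

Set $K=\lfloor\log n/(2\log6)\rfloor$. For $k=0,\dots,K-1$, partition $\mathbb T$ into squares of side $6^{-k}$. These squares form a tree under inclusion. For a square $v$ with lower left corner $o_v$ and side $\ell_v\ge n^{-1/2}$, let
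$$\psi_v(x)=\ell_v^2\,\psi\big((x-o_v)/\ell_v\big).$$

If $w\subsetneq v$, the Laplacian of $\psi_v$ on $w$ is a polynomial of degree at most two in each variable. Integration by parts then shows that the gradients $\nabla\psi_v$ are pairwise orthogonal. For $d=\sum_vc_v\psi_v$ we get $\|\nabla d\|_2^2=\|\nabla\psi\|_2^2\sum_vc_v^2\ell_v^4$.

On a mesh square of side $1/n$, the forward difference quotients of $d$ differ from $\nabla d$ by at most $(C/n)\sum|c_v|$. This sum runs over the $O(K)$ squares $v$ that meet the mesh square. Each $v$ meets $O(n^2\ell_v^2)$ mesh squares. By Cauchy–Schwarz,
$$\|\nabla d\|_2^2\le2\mathcal E(d)+CKn^{-2}\sum_vc_v^2\ell_v^2 .$$
Since $\ell_v^2\ge1/n$ and $K/n\to0$, it follows that
$$\mathcal E\Big(\sum_vc_v\psi_v\Big)\ge c\sum_vc_v^2\ell_v^4.\tag{6}$$

Give each square a phase $\theta_v$. We now define gates that switch off the fine scales wherever the coarser scales add up to too much. Let
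$$\Xi_v=(\ell_v^{-2}\psi_v,\ \partial_{11}\psi_v,\ \partial_{12}\psi_v,\ \partial_{22}\psi_v).$$
This vector is bounded by $C$ and is $(C/\ell_v)$-Lipschitz inside each child of $v$. With $x_w$ the center of $w$, put
$$S_w=\sum_{v\supsetneq w}\cos\theta_v\,\Xi_v(x_w),\qquad m_v=\log\sum_{w\supseteq v}\sum_{d=1}^42\cosh S_{w,d}.$$
Replacing $x_w$ by another interior point of $w$ changes $S_w$ by at most $C\sum_{v\supsetneq w}\ell_w/\ell_v\le C$. Also,
$$\max_{w\supseteq v}|S_w|_\infty\le m_v\le\max_{w\supseteq v}|S_w|_\infty+\log(8K).\tag{7}$$

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For constants $C_*\ge1$ and $\mu\in(0,1]$ chosen below, define
$$\gamma_v=\chi\Big(\frac{m_v}{C_*\sqrt K}\Big),\qquad u_\theta=\frac\mu{\sqrt K}\sum_v\gamma_v\cos\theta_v\,\psi_v .$$
The gate $\gamma_v$ depends only on the phases of the strict ancestors of $v$.

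**Lemma 3.** *For a sufficiently large absolute constant $C_*$:*

(a) *If the phases are independent and uniform, then $\Pr(\gamma_v=1)\ge1/2$.*

(b) *The first and second derivatives of $\gamma_v$ in any single phase are at most $C/\sqrt K$ in absolute value.*

(c) *For all phases and almost every $x$, $\ \big|\sum_v\gamma_v\cos\theta_v\,\Xi_v(x)\big|\le C\sqrt K$.*

*Proof.* (a) Up to an error $C$, the vectors $S_w$ with $w\supseteq v$ are the partial sums of the independent, bounded, centered vectors $\cos\theta_{v'}\,\Xi_{v'}(x_v)$, $v'\supsetneq v$. Apply Kolmogorov's maximal inequality to each coordinate, and then use (7).

(b) The function $m_v$ is the logarithm of a sum of exponentials. Its first derivative is a weighted average of the first derivatives of the exponents. Its second derivative is the weighted average of their second derivatives plus the weighted variance of their first derivatives. All of these are bounded by $C$. The chain rule gives the claim.

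(c) Let $v_0\supset\dots\supset v_{K-1}$ contain $x$. The gates are nonincreasing along this chain. With $\gamma_{v_K}=0$, summation by parts rewrites the sum as
$$\sum_k(\gamma_{v_k}-\gamma_{v_{k+1}})\sum_{l\le k}\cos\theta_{v_l}\,\Xi_{v_l}(x).$$
The outer weights are nonnegative and total at most one. If the $k$th weight is nonzero, then $m_{v_k}<2C_*\sqrt K$. By (7), the inner sum is then at most $C\sqrt K$ in norm. ∎

Part (c) bounds the Hessian of $u_\theta$ by $C\mu$. Geometric sums bound $u_\theta$ and $\nabla u_\theta$ by $C\mu$. We fix $\mu$ so that every $u_\theta$ is admissible.

### B.4 The Random Environment

Divide time into blocks of $T=\lceil C_2B\rceil$ slots, where the constant $C_2\ge1$ is chosen last. For a constant $\zeta\in(0,1]$ chosen in Lemma 5, define $\delta_v\in(0,\pi/3]$ by
$$1-\cos\delta_v=\frac{\zeta K}{T\ell_v^2}.\tag{8}$$
The right side is at most $Kn/T\le1/2$. Both $\delta_v^2$ and $\sin^2\delta_v$ are within absolute constant factors of it.

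Start from independent uniform phases $\theta^0_v$, and put
$$\theta_v^b=\theta_v^{b-1}+\varepsilon_v^b\delta_v$$
with independent fair signs $\varepsilon^b_v$. Block $b\ge1$ uses the law $\pi_{u_b}$, where $u_b=u_{\theta^b}$. For each $b$, the phases $\theta^b_v$ are independent and uniform. The family in Theorem 2 consists of all sequences that can arise in this way.

By Lemma 3(b), one step changes $\gamma_v\cos\theta_v$ by at most $\delta_v+C\sum_{w\supsetneq v}\delta_w\le C\delta_v$. Summing over levels, $d=u_b-u_{b-1}$ satisfies
$$\|d\|_\infty\le\frac C{\sqrt T},\qquad\|\nabla d\|_\infty\le\frac{CK}{\sqrt T},\qquad\|\nabla^2d\|_\infty\le C\sqrt{\frac nT}.\tag{9}$$
Together with (P) and $n\le\sqrt B$, this proves Theorem 2(a).

The next lemma limits what can be gained by predicting the values $\nu_b=e^{u_b}$.

**Lemma 4.** $\ \big\|\mathbb E[\nu_{b+1}-\nu_b\mid\theta^b]\big\|_\infty\le C_1K/T$ *for an absolute constant $C_1$.*

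*Proof.* Condition on $\theta=\theta^b$, and let primes denote values after the step. Update the ancestors of $v$ one at a time. Each sign has mean zero, so Taylor's theorem and Lemma 3(b) give
$$|\mathbb E\gamma'_v-\gamma_v|\le\frac C{\sqrt K}\sum_{w\supsetneq v}\delta_w^2\le\frac{C\delta_v^2}{\sqrt K}.$$
By independence, $\mathbb E[\gamma_v'\cos\theta_v']=\mathbb E[\gamma_v']\cos\theta_v\cos\delta_v$. Using (8),
$$\mathbb Eu_{b+1}(x)-u_b(x)=-\frac{\mu\zeta\sqrt K}{T}\sum_v\gamma_v\cos\theta_v\,\ell_v^{-2}\psi_v(x)+O\Big(\frac1K\sum_{v\ni x}\delta_v^2\ell_v^2\Big).$$
The first term is $O(K/T)$ by Lemma 3(c), and the second is $O(K/T)$ by (8). By continuity the bound holds at every $x$. Passing from $u$ to $e^u$ multiplies it by a bounded factor and adds $O(\|u_{b+1}-u_b\|_\infty^2)$. This is $O(1/T)$ by (9). ∎

### B.5 The Potential Cannot Be Tracked

**Lemma 5.** *There are absolute constants $\zeta,c_1>0$ such that, for all sufficiently large $C_2$, every policy has $\mathbb EW(t)\ge c_1K/T$ in every slot of the random environment.*

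*Proof.* Let $t$ lie in block $b$. We give the policy extra information $\mathcal F$, consisting of:

- everything before block $b$, including $\theta^{b-1}$;
- all $T$ market states of block $b$;
- the fading states and valuations before slot $t$, and its own random seed.

Its fractions $\omega_j$ are functions of $\mathcal F$ and the current $y$, and $y$ is independent of $(\mathcal F,\theta^b)$. The conditional law of $\theta^b$ given $\mathcal F$ depends only on $\theta^{b-1}$ and the $T$ market states.

*Step 1: reduction to posterior variances.* Let $u'$ be a conditionally independent copy of $u=u_b$ given $\mathcal F$. Both are one step from $u_{b-1}$. Since $T\ge C_2n^2\log^2J$, (9) gives $|\nabla(u-u')|\le1/(100n)$ for large $C_2$.

The expectation of the right side of (5) is unchanged if $u'$ replaces $u$. Average the two versions, and apply Lemma 2 and (6). This gives
$$\mathbb EW(t)\ge c\,\mathbb E\,\mathcal E(u-u')\ge\frac cK\sum_v\ell_v^4\;\mathbb E\operatorname{Var}\big(\gamma_v\cos\theta^b_v\mid\mathcal F\big),\tag{10}$$
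where the gates are evaluated at $\theta^b$.

*Step 2: reduction to testing one sign.* Fix $v$, and also reveal all signs of block $b$ except $\varepsilon_v^b$. This can only reduce the expected variance, and it determines $\gamma_v$.

Given $\theta^{b-1}$ and the revealed signs, let $u_\pm$ be the two possible potentials. Let $\mathsf P_\pm$ be the resulting laws of the $T$ market states, and $\mathrm{TV}$ their total variation distance. The expected posterior variance of $\varepsilon^b_v$ is
$$\sum\frac{2\mathsf P_+\mathsf P_-}{\mathsf P_++\mathsf P_-}\ge\sum\min(\mathsf P_+,\mathsf P_-)=1-\mathrm{TV}.$$
We have
$$\cos\theta_v^b=\cos\theta_v^{b-1}\cos\delta_v-\varepsilon^b_v\sin\theta_v^{b-1}\sin\delta_v .$$
By independence and Lemma 3(a), $\mathbb E[\gamma_v^2\sin^2\theta_v^{b-1}]\ge1/4$. Hence
$$\mathbb E\operatorname{Var}\big(\gamma_v\cos\theta^b_v\mid\mathcal F\big)\ge\sin^2\delta_v\,\big(\tfrac14-\mathbb E\,\mathrm{TV}\big).\tag{11}$$

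*Step 3: the sign is hard to test.* The sign affects the coefficient of $v$ and the gates of its descendants:
$$u_+-u_-=\frac\mu{\sqrt K}\Big[-2\gamma_v\sin\theta_v^{b-1}\sin\delta_v\,\psi_v+\sum_{w\subsetneq v}(\gamma_w^+-\gamma_w^-)\cos\theta_w^b\,\psi_w\Big].$$
By Lemma 3(b), $|\gamma_w^+-\gamma_w^-|\le C\delta_v/\sqrt K$.

The random coefficients in the sum over $w$ are pairwise orthogonal. Indeed, of two distinct squares, one is not an ancestor of the other. Its cosine has mean zero and is independent of all other factors in the product of the two coefficients.

Each local datum in (P) is bounded by $C$ on each $\psi_w$, and vanishes on all but $O(K)$ of them. By orthogonality, its value on $u_+-u_-$ has second moment at most
$$\frac CK\Big(\delta_v^2+K\cdot\frac{\delta_v^2}K\Big)\le\frac{C\delta_v^2}K .$$
Since $u_+-u_-$ is supported in $v$, these data vanish at all but $O(n^2\ell_v^2)$ grid points.

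Relative entropy is at most the $\chi^2$ divergence. Applying this to each market state, including the outcome with no user, and using (P), we get
$$\mathbb E\,\mathrm{KL}(\mathsf P_+\|\mathsf P_-)\le CTn^2\sum_j\mathbb E\big(p_j(u_+)-p_j(u_-)\big)^2\le\frac{CT\ell_v^2\delta_v^2}K\le C\zeta .$$
The last constant does not depend on $\zeta$. By the inequalities of Pinsker and Jensen, we can fix $\zeta$ so that $\mathbb E\,\mathrm{TV}\le1/8$.

*Step 4: summing over scales.* At each of the $K$ levels, $\sum_v\ell_v^2=1$. Combining (8), (10) and (11),
$$\mathbb EW(t)\ge\frac cK\sum_v\ell_v^4\,\frac{\zeta K}{T\ell_v^2}=\frac{c\,\zeta K}T.\qquad∎$$

### B.6 Proof of Theorem 2(b)

A policy that meets the budget throughout the family also meets it in the random environment. The total backlog grows by at most one per slot. So for $1\le m\le t$,
$$\mathbb E|Q(t)|\le m+\frac1m\sum_{\tau=t-m}^{t-1}\mathbb E|Q(\tau)|.\tag{12}$$
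Taking $m=\lceil\sqrt t\rceil$ shows that $\mathbb E|Q(t)|=o(t)$. Taking $m=\lceil\sqrt{BT}\rceil\le T$ gives
$$\sum_{b\le k}\mathbb E|Q(bT)|\le3k\sqrt{BT}.$$

Sum (4) over the first $k$ blocks and average over the environment. The backlog terms add up to
$$\mathbb E\langle\nu_k,Q(kT)\rangle+\sum_{b<k}\mathbb E\langle\nu_b-\nu_{b+1},Q(bT)\rangle .$$
The signs of block $b+1$ are independent of $(\theta^b,Q(bT))$. By Lemma 4, the displayed quantity is at most $o(k)+3k\sqrt{BT}\,C_1K/T$. Lemma 5 now gives
$$\liminf_{k\to\infty}\frac1{kT}\sum_{t<kT}\mathbb E\big[R^*(\pi_t)-R(t)\big]\ge\frac KT\Big(c_1-3C_1\sqrt{B/T}\Big).$$

Choose $C_2$ large enough for Lemma 5 and for the bracket to be at least $c_1/2$. The right side is then at least $c\log J/B$. The per-slot differences are bounded, so the reverse Fatou lemma shows that the mean of $\mathrm{Gap}$ over the random environment is at least $c\log J/B$. Some environment in the family attains this bound. ∎

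## Appendix C: Proof of Proposition 1

Use the channel and demand function of Appendix B.1. For $\alpha\le1$, replace $\Gamma$ by $|z|^\alpha$. The resulting log-gain satisfies the required condition with an absolute $\Lambda$. In each slot a user appears with probability $2/3$, at a uniform location.

Posting the price $5/2$ and offering the channel to location $y$ is feasible, since admissions and offered service both have density $1/4$. The derivation of (4) therefore applies with $\nu\equiv1$ and $W(t)=\frac14-|s|$.

Let $\rho=(16\pi B)^{-1/2}$. The point $y$ is independent of $Q(t)$. By Markov's inequality, the disc of radius $\rho$ around $y$ holds a backlog of at least $1/8$ with probability at most $8\pi\rho^2\,\mathbb E|Q(t)|$. The time average of this probability is at most $1/2$.

Suppose the disc holds less than $1/8$. Outside it, the rate is at most $\frac14e^{-\rho^\alpha/2}$. If a fraction $\omega$ of the slot is spent inside the disc, then
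$$|s|\le\min\big(\tfrac18,\tfrac\omega4\big)+\tfrac{1-\omega}4e^{-\rho^\alpha/2}\le\tfrac18+\tfrac18e^{-\rho^\alpha/2}.$$
Thus $W(t)\ge c\rho^\alpha$ on this event, and $W(t)\ge0$ always. Sum (4) over time. The backlog terms telescope to $\mathbb E|Q(t)|$, which is $o(t)$ by (12). Hence $\mathrm{Gap}\ge cB^{-\alpha/2}$. ∎
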